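# Persistence is not temperature: phase retrieval losses on which persistent SGD succeeds and Langevin dynamics fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the benefit of mini-batch noise in a non-convex landscape can always be reproduced by a well-chosen temperature. We consider real, noiseless phase retrieval on the sphere, with $M=\alpha N$ Gaussian samples and costs whose derivative is bounded and Lipschitz. For $\alpha$ above an absolute constant, we prove that persistent stochastic gradient descent recovers the signal from a random start in time $O(\log N)$, for every cost in a class of one-sided convex penalties. The batch fraction must be small and the persistence time long, but neither depends on $N$. The same holds for non-degenerate double-well costs from a warm start, above a threshold that depends only on the initial overlap. Both classes contain costs on which, at large $\alpha$, gradient flow stays almost uncorrelated with the signal forever. On these costs the Langevin algorithm, with any annealing protocol, and the diffusion approximation of SGD do the same until the injected noise is exponentially large in $N$.

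## 1. Introduction

Stochastic gradient descent (SGD) is often pictured as gradient descent at an effective temperature. In this picture the loss provides the drift, and mini-batch sampling provides a noise that carries the weights over barriers. If this were the whole story, a diffusion with a well-tuned noise level would do as well as SGD.

Mignacco, Urbani and Zdeborová [1] examined this question in phase retrieval. They used persistent SGD [2], in which a sample stays in the mini-batch for a finite time. In their simulations it reaches the signal where gradient descent does not, including from a random start, in a time compatible with $\log N$. They argued that its noise differs in kind from thermal noise, and that batch size and persistence act together. However, the Langevin algorithm also did well in their experiments at intermediate temperatures. It remained open whether persistence can achieve anything that an annealing protocol cannot.

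We prove that it can. We keep the data and the algorithms of [1], and let the cost function vary. Our contributions are the following.

- We show that, with small batches and long persistence, the motion of the overlap no longer depends on the shape of the cost. Each sample is fitted during its stay in the batch, however much or little it weighs in the loss.
- We prove exact recovery above a sample complexity that is the same for all costs in two broad classes (Theorem 1). For one-sided convex costs this holds from a random start. For double wells it holds from a warm start.
- We prove that a barrier in the population loss stops gradient flow under any continuous martingale noise that is not concentrated along the signal. It also stops persistent SGD with large batches (Theorem 2).
- We give an explicit cost to which both theorems apply. At large $\alpha$, it separates a time $O(\log N)$ from a time $e^{cN}$ (Corollary 3).

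**Further related works —** The effective temperature of SGD was measured in [3], and dynamical mean-field theory predicts that SGD beats gradient descent in another planted model [4]. These results are not rigorous. Rigorous separations are known for networks designed to emulate algorithms [5], and for the implicit bias of label noise [6]. Diffusion approximations of SGD are developed in [7], and gradient flows with switching batches are studied in [8].

The mechanism closest to ours is that repeating samples changes the effective loss, which helps to learn single-index models [9]. It is also known that integrating the flow of one sample, or taking a proximal step, tames large weights [10]. Our small-batch limit resembles the randomized Kaczmarz method. In phase retrieval, that method converges from an accurate start with $O(N)$ samples [11], and from an arbitrary start with order $N\log N$ fresh samples [12]. The constraints behind our one-sided costs are those of PhaseMax and PhaseLamp [13].

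From a random start, gradient descent on the quartic loss succeeds with $N\,\mathrm{polylog}\,N$ samples [14]. A linear number suffices for a truncated activation [15], and for approximate message passing [16]. These results concern well-chosen losses or updates. Ours covers losses whose gradient points away from the signal. The idea of proving escape by comparing two nearby trajectories is taken from [17].

## 2. The model and the data

On both $\mathbb R^N$ and $\mathbb R^M$ we write $\langle a,b\rangle=a\cdot b/N$ and $\|a\|^2=\langle a,a\rangle$. The symbol $\operatorname{avg}$ denotes the average over the $M$ samples. A subscript $B$ restricts a vector or a matrix to the samples in $B$.

The signal $w^*$ and the weights $w$ lie on the sphere $\|w\|=1$. The matrix $X\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries. We take $N\to\infty$ at fixed $\alpha=M/N$, and set
$$z=Xw^*,\qquad y_\mu=|z_\mu|,\qquad h=Xw,\qquad m=\langle w,w^*\rangle,\qquad \mathcal L(w)=\sum_\mu v(h_\mu;y_\mu).$$
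Primes denote derivatives in $h$. A *cost* is a function $v$ that is even in $h$ and vanishes at $h=\pm y$. We require that $v'$ be jointly continuous, bounded by a constant $\Lambda$, and $\Lambda$-Lipschitz in $h$. We consider two classes.

**Double wells —** For every $K$ there is $c_K>0$ such that
$$(h-y)\,v'(h;y)\ge c_K(h-y)^2\qquad\text{for }h,y\in[1/K,K].$$
The quartic cost $(h^2-y^2)^2/4$ of [1] becomes a double well when its derivative is suitably damped outside any fixed box.

**Walls —** The cost is convex in $h$, vanishes on $[-y,y]$, and satisfies $|h|v''\le\Lambda(1+y)$. Moreover, for every $K$ there is $c_K>0$ such that
$$v''(h;y)\ge c_K\qquad\text{for }1/K\le y<h\le K.$$
Conditions on $v''$ hold almost everywhere in $h$. With a wall cost, the problem is non-convex because of the spherical constraint.

## 3. The algorithms

**Persistent SGD —** The selection variables $s_\mu(t)\in\{0,1\}$ are independent stationary Markov chains, independent of the data and of $w(0)$. They jump from $0$ to $1$ at rate $1/\tau$, and back at rate $(1-b)/(b\tau)$. The weights follow
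$$\dot w=-\frac1b\,P_wX^\top f,\qquad f_\mu=s_\mu\, v'(h_\mu;y_\mu),\tag{1}$$
where $P_w$ is the projection orthogonal to $w$. This is the stochastic gradient flow of [1]. The batch $B=\{\mu:s_\mu=1\}$ has mean size $\beta N$, where $\beta=b\alpha$.

**Noisy gradient flows —** We compare (1) with
$$dw=-P_w\nabla\mathcal L\,dt+dZ-\tfrac12 w\,dQ.\tag{2}$$
Given the data, $Z$ is a continuous local martingale with $\langle w,dZ\rangle=0$, and $Q$ is its total quadratic variation in the norm $\|\cdot\|$. The last term keeps $w$ on the sphere. We call the noise *$\Gamma$-diffuse* if the quadratic variation of $\langle w^*,Z\rangle$ grows by at most $(\Gamma/N)\,dQ$. The main examples are:

- gradient flow, with $Z=0$;
- the Langevin algorithm, with $dZ=\sqrt{2T}\,P_w\,dW$, $\Gamma=2$ and $Q\le2\int T\,dt$;
- the diffusion approximation of SGD, with $dZ=\sqrt T\,P_wX^\top\operatorname{diag}(v')\,dW$, whose covariance is proportional to that of the mini-batch gradient.

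Here $W$ is a standard Brownian motion. The protocol $T(t)\ge0$ may depend on the data and on the past trajectory.

## 4. Characterization of the dynamics

A *visit* is a maximal interval during which a sample is in the batch. The rows of $X$ in a small batch are almost orthonormal. Hence, during a visit, $h_\mu$ nearly follows the *one-sample flow* $\dot h=-v'(h;y)$, for a time $\theta$ that is exponential with mean $\tau/(1-b)$. Let $h^+$ be the endpoint of this flow. The visit changes $m$ by about $\psi/N$, where
$$\psi=z(h^+-h)-\frac m2\big((h^+)^2-h^2\big).$$
We therefore define the drift $F(w)=\operatorname{avg}\mathbb E_\theta\,\psi_\mu$.

As $\theta\to\infty$, the endpoint tends to $y\operatorname{sign}h$ for a double well, and to the nearest point of $[-y,y]$ for a wall. The cost has disappeared from these limits. For standard Gaussians $(h,z)$ with correlation $m$, the mean of $\psi$ tends to $F_\infty(m)$ for a double well and to $F_\infty(m)/2$ for a wall, where
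$$F_\infty(m)=\frac2\pi\Big(\arcsin m+m\sqrt{1-m^2}\Big)-m.\tag{3}$$
This function is strictly concave on $[0,1]$ and vanishes at both ends, so it is positive in between.

The following propositions make this picture rigorous. They hold conditionally on data in an event whose probability tends to one, described in Appendix A. We write $u=w-w^*$, $d=h-z$ and $d^+=h^+-z$. In the first three, $m_0\in(0,1)$ is fixed, $v$ is a wall or a double well, $\alpha>\alpha_0(m_0)$ and $\tau\ge\tau_0(v,m_0)$.

**Proposition 1 (drift).** *There are $c_0(m_0)>0$ and an absolute $r_0>0$ such that, for all $w$ on the sphere,*
$$F(w)\ge c_0(1-m)\quad\text{if }m\ge m_0/2,\tag{4}$$
$$\operatorname{avg}\mathbb E_\theta\big[d^2-(d^+)^2\big]\ge0.4\,\|u\|^2\quad\text{if }\|u\|\le r_0.\tag{5}$$

**Proposition 2 (ascent).** *Let $r>0$, and let $b$ be small enough. From any state with $m\ge m_0$ and $|B|\le2\beta N$, the process reaches $\|u\|\le r$ within a time independent of $N$. This has probability $1-o(1)$, uniformly in the state.*

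**Proposition 3 (contraction).** *There is $r_1>0$, independent of $b$, with the following property. For small enough $b$, there are constants $t_1,c_1>0$ and a function $V(w,B)\ge\|u\|^2$ such that*

- *$V\le100\alpha\|u\|^2$ when $|B|\le2\beta N$;*
- *$\mathbb E\,V(t_1)\le(1-c_1)V(0)$ from every state with $\|u\|\le r_1$.*

**Proposition 4 (escape).** *There are absolute constants $m_e>0$ and $\alpha_e$ with the following property. Let $v$ be a wall, $\alpha>\alpha_e$, $\tau\ge\tau_0(v)$, and let $b$ be small enough. From a uniformly random start, $|m|$ reaches $m_e$ within time $11(\tau/\alpha)\log N$, with probability $1-o(1)$.*

## 5. Results for the dynamics

**Persistent SGD succeeds for every wall and double well —**

**Theorem 1.** *(a) There is an absolute constant $\alpha_0$ with the following property. Let $\alpha>\alpha_0$, let $v$ be any wall, and fix $\tau\ge\tau_0(v)$ and $0<b\le b_0(\alpha,v,\tau)$. Start (1) uniformly at random. Then there are $c,C>0$, independent of $N$, such that with probability tending to one*
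$$\min_\pm\|w(t)\mp w^*\|\le e^{-ct}\qquad\text{for all }t\ge C\log N.$$

*(b) Let $m_0\in(0,1)$. The same conclusion holds for every double well and every wall, from any start with $m(0)\ge m_0$. Here $\alpha_0$ depends only on $m_0$, and the other constants may also depend on $m_0$.*

*Proof.* With probability $1-o(1)$, we have $|B|\le2\beta N$ at all times up to $N$.

For (b), choose $r$ with $100\alpha r^2=r_1^2/2$. Proposition 2 brings the process to $\|u\|\le r$. Let $V_k$ be the value of $V$ a time $kt_1$ later. Then $(1-c_1)^{-k}V_k$, stopped when $\|u\|>r_1$, is a nonnegative supermartingale. The stopping therefore occurs with probability at most $1/2$, and it occurs after step $k$ with probability at most $(1-c_1)^k$.

The vector field is Lipschitz and vanishes at $w^*$, so $\|u\|$ grows by a bounded factor in one step. Appendix D chooses $r_1$ so that $m\ge m_0$ still holds at the stopping time. We can thus apply Proposition 2 again. The number of failed attempts and their total duration are bounded in probability. So is the supremum of the supermartingale during the last attempt. This proves (b).

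For (a), apply Proposition 4, and then (b) with $m_0=m_e$. The case $m=-m_e$ follows from the symmetry $w\mapsto-w$. ∎

**A barrier stops every diffuse noise —** We say that a cost *has a barrier* if, for independent standard Gaussians $h$ and $z$,
$$\mathbb E\big[(z^2-1)\,v''(h;|z|)\big]>0.\tag{6}$$
This says that the population loss has a non-degenerate local minimum at $m=0$.

**Theorem 2.** *Let $v$ be a cost with a barrier. There is $m_*>0$ such that, for all $0<m_0<m_1<m_*$, there is $\alpha_1$ with the following properties. Assume $|m(0)|\le m_0$.*

*(a) Let $\alpha>\alpha_1$, and let the noise in (2) be $\Gamma$-diffuse while $|m|\le m_1$, with $\Gamma$ fixed. With probability tending to one, $|m(t)|<m_1$ as long as $Q(t)\le e^{cN}$. This covers the three examples of Section 3, with any protocol $T(t)$.*

*(b) Let $b\alpha>2\alpha_1$, and fix any $\tau>0$. With probability tending to one, persistent SGD satisfies $|m(t)|<m_1$ for all $t\le e^{cN}$.*

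*In both parts, $c>0$ does not depend on $N$.*

The proof is in Appendix E.

**The separation —** Just outside its wells, the quartic cost behaves as $y^2(|h|-y)^2$. We keep this outer part and bound its slope:
$$v_H(h;y)=2\min(y^2,H)\,H^2\Big(\sqrt{1+(|h|-y)_+^2/H^2}-1\Big).$$

**Corollary 3.** *Fix a large $H$ and any $\varepsilon>0$. For the cost $v_H$, all sufficiently large $\alpha$ and a uniformly random start, each of the following holds with probability tending to one.*

1. *The only points of zero loss are $\pm w^*$.*
2. *Persistent SGD, with $\tau$ large and $b$ small as in Theorem 1, converges exponentially to one of them after a time $O(\log N)$.*
3. *Gradient flow satisfies $|m|<\varepsilon$ forever.*
4. *The Langevin algorithm and the diffusion approximation of SGD satisfy $|m|<\varepsilon$ as long as $\int_0^tT\le e^{cN}$.*

*For a suitable double well and a small fixed $\varepsilon$, the same holds from the warm start $m(0)=\varepsilon/2$.*

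*Proof.* The cost $v_H$ is a wall. For independent standard Gaussians, polar coordinates give
$$\mathbb E\big[z^2\,\mathbf 1_{|h|>|z|}\big]=\frac12-\frac1\pi,\qquad \mathbb E\big[z^4\,\mathbf 1_{|h|>|z|}\big]=\frac32-\frac4\pi.\tag{7}$$
As $H\to\infty$, the left side of (6) therefore tends to $2(1-3/\pi)>0$. Items 2–4 follow from the two theorems.

A point of zero loss has $F(w)=0$, so (4) and the symmetry exclude $1/2\le|m|<1$. If $|m|\le1/2$, Lemma 5 below gives a sample with $|h_\mu|>y_\mu$. This proves item 1. Finally, adding a small multiple of any double well to $v_H$ gives a double well that still satisfies (6). ∎

On its way to the signal, persistent SGD must raise the training loss by an amount of order $M$. It is carried over this barrier by the drift $F$, without waiting for a rare fluctuation.

## 6. Conclusion

Persistence changes the drift of SGD, and on some losses no choice of temperature reproduces the effect. The batch size is essential. On the loss of Corollary 3, batches of size $\beta N$ succeed when $\beta$ is small and fail for an exponential time when $\beta$ is large.

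The results have three limitations. The constant $\alpha_0$ is not explicit. The random start is treated only for walls. Finally, the untruncated quartic cost has an unbounded derivative and does not satisfy (6), so we do not establish the thresholds observed for it in [1] at $\alpha$ between 2 and 3.

## Appendix A. Uniform averages and the drift

We use the following bound [18]. For $k\ge n$, all singular values of a $k\times n$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt k$, with probability at least $1-2e^{-x^2/2}$.

**Lemma 5.** *Let $\mathcal C$ be a compact set of $k\times k$ covariance matrices. Let $\chi:\mathbb R^k\to\mathbb R$ have at most quadratic growth and be $\mathcal N(0,\Sigma)$-almost everywhere continuous for each $\Sigma\in\mathcal C$. Let $\varepsilon>0$. If $M/N\ge\alpha(\chi,\mathcal C,\varepsilon)$ and $N$ is large, then with probability at least $1-e^{-N}$,*
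$$\big|\operatorname{avg}\chi(Xu_1,\dots,Xu_k)-\mathbb E_{\mathcal N(0,\Sigma)}\chi\big|\le\varepsilon$$
*for all $u_1,\dots,u_k$ whose Gram matrix $\Sigma$ lies in $\mathcal C$.*

*Proof.* The singular value bound gives $\operatorname{avg}(Xu)^2=(1+O(\sqrt{N/M}))\|u\|^2$ for all $u$. For bounded Lipschitz $\chi$, the claim then follows from Hoeffding's inequality on a net of size $e^{O(N)}$.

Finitely many such functions make the empirical law as close to $\mathcal N(0,\Sigma)$ in the weak topology as we wish. Weak convergence, together with convergence of second moments, implies convergence of the integral of $\chi$. Compactness of $\mathcal C$ gives uniformity. ∎

We condition on data that satisfy the finitely many instances of Lemma 5 used below, and
$$\|X\|_{\rm op}\le2\sqrt\alpha,\qquad\operatorname{avg}y^4\le4,\qquad\max_\mu y_\mu^2\le3\log M.$$
For the small values of $\gamma$ used below, we also require
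$$\|X_SX_S^\top-I\|_{\rm op}\le C\sqrt{\gamma\log(e\alpha/\gamma)}\qquad\text{for all }|S|\le\gamma N.\tag{8}$$
This follows from the singular value bound and a union bound over $S$. All these conditions hold with probability tending to one. Note that $\|z_S\|^2\le2\sqrt{\alpha\gamma}$ for the sets in (8).

**Derivation of (3) —** For a double well, the limiting mean of $\psi$ is $\mathbb E[z|z|\operatorname{sign}h]-m$. The expectation vanishes at $m=0$. By Gaussian integration by parts, its derivative is $(4/\pi)\sqrt{1-m^2}$. This gives (3).

For a wall, the limiting endpoint $h^\infty$ satisfies
$$zh^\infty=\tfrac12|z|\,(|h+z|-|h-z|),\qquad h^2-(h^\infty)^2=(h^2-z^2)_+.$$
Standard Gaussians with correlation $\rho$ satisfy $\mathbb E|g_1g_2|=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$. Hence
$$\mathbb E[zh^\infty]=\frac m2+\frac{\arcsin m}\pi,\qquad\mathbb E(h^2-z^2)_+=\frac2\pi\sqrt{1-m^2},\tag{9}$$
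and the limiting mean is $F_\infty/2$.

**Proof of Proposition 1 —** The one-sample flow moves $h$ toward the nearer of $\pm y$, or leaves it fixed. Therefore
$$|h^+-h|\le|d|,\qquad|d^+|\le2|d|,\qquad|h^+|\le\max(|h|,y),$$
and $|d^+|\le|d|$ when $|d|<y$. If $|h|,y\in[1/K,K]$, then $|h^+-h^\infty|\le e^{-c_K\theta}|h-h^\infty|$.

For (5), write $d=\|u\|q$. If $\|u\|\le r_0\le1$ and $\tau$ is large, then
$$\frac{\mathbb E_\theta[d^2-(d^+)^2]}{\|u\|^2}\ge0.9\,q^2\,\mathbf 1\{qz>0,\ 1/K\le y\le K/2,\ |q|\le K/2\}-3q^2\,\mathbf 1\{y\le r_0|q|\}.$$
The corresponding Gaussians $(q,z)$ have correlation $-\|u\|/2$. The Gaussian mean of the right side thus tends to $0.45$ as $K\to\infty$ and $r_0\to0$. The right side does not involve $v$, so Lemma 5 gives (5) above an absolute value of $\alpha$.

For (4), note that
$$\psi=\tfrac12\big(d^2-(d^+)^2\big)+\tfrac12(1-m)\big((h^+)^2-h^2\big),\qquad 1-m=\tfrac12\|u\|^2,$$
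and that $\operatorname{avg}|(h^+)^2-h^2|\le C\|u\|$. After decreasing $r_0$, we get $F\ge(1-m)/4$ for $\|u\|\le r_0$.

On the remaining range $m_0/2\le m\le1-r_0^2/2$, the function $F_\infty/2$ is at least some $4\varepsilon>0$. Let $\psi^\infty$ be $\psi$ with $h^\infty$ in place of $h^+$. For large $\tau$,
$$\mathbb E_\theta|\psi-\psi^\infty|\le\varepsilon+C(h^2+y^2)\,\mathbf 1\{(|h|,y)\notin[1/K,K]^2\}.$$
Choose $K$ so that the last term has Gaussian mean at most $\varepsilon$. Lemma 5 then gives $F\ge\varepsilon$. It is applied only to functions that do not involve $v$, so $\alpha_0$ depends only on $m_0$. ∎

## Appendix B. Decomposition into visits

In Appendices B–D we replace $t$ by $t/b$. Then
$$\dot w=-X^\top f+\nu w,\qquad\nu=\langle h,f\rangle,\qquad\dot m=\langle mh-z,f\rangle.\tag{10}$$
Samples enter at rate $b/\tau$, and visits have mean length $\tau/(1-b)$. We also use the clock $\sigma=\beta t/\tau$. A *block* is a unit interval of $\sigma$. It contains about $N$ visits and lasts $\tau/\alpha$ in the original time.

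Fix $\alpha$, $v$ and $\tau$. The symbol $o_R(1)$ denotes a quantity that vanishes as a cutoff $R$ grows, uniformly in small $b$. The symbol $o_b(1)$ denotes one that vanishes as $b\to0$ at fixed $R$. In both cases $N\to\infty$ first, uniformly in the starting state.

Start a block from any state with $|B|\le2\beta N$. Then $|B|\le3\beta N$ throughout, except with exponentially small probability. We regard the samples already in the batch as making *initial* visits that begin at time zero, and call the other visits *new*. We reveal the length of each visit when it begins.

For use in Appendix C, we allow a second trajectory $\tilde w$ driven by the same batches, and an adapted continuous vector $\zeta$ with $\|\zeta\|\le1$. Put $\tilde h=X\tilde w$ and $q=X\zeta$. The *data* of visit $i$ are its length $\theta_i$ and the values $z_i,h_i,\tilde h_i,q_i$ at entry. Let
$$U_i=(1+y_i)\,\theta_i\,(1+|q_i|).$$

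**Lemma 6.** *Each of the following holds in a block with probability $1-O(N^{-1/3})$.*

*(i) Let $\chi_\mu(\theta)$ be predictable, with $\operatorname{avg}\mathbb E_\theta\chi^2\le C\log N$. Uniformly over subintervals $I$,*
$$\frac1N\sum_{\text{new visits starting in }I}\chi_i=\int_I\frac1M\sum_{\mu\notin B}\mathbb E_\theta\chi_\mu\,d\sigma+o(1).$$

*(ii) Among the visits with data bounded by $R$, all but $o_b(1)N$ have $h_\mu$ and $\tilde h_\mu$ within $o_b(1)$ of their one-sample flows.*

*(iii) Let $\mathcal E$ consist of the initial visits, the visits with data not bounded by $R$, and any $o_b(1)N$ others. Then $N^{-1}\sum_{\mathcal E}U_i\le o_R(1)+o_b(1)$.*

*Proof.* (i) The sum minus the integral is a martingale with variance $O(\log N/N)$. Apply Doob's inequality at level $N^{-1/4}$.

(ii) On the batch,
$$\dot h_B=-f_B-\rho+\nu h_B,\qquad\rho=(X_BX_B^\top-I)f_B.$$
We have $\|f\|^2\le3\beta\Lambda^2$, and the block has length $\tau/\beta$. By (8), $|\nu|=o_b(1)$ and $\int\|\rho\|^2dt=o_b(1)$. By Markov's inequality, all but $o_b(1)N$ visits have $\int\rho_\mu^2\,dt=o_b(1)$. Gronwall's inequality over a time at most $R$ gives the claim. The same argument applies to $\tilde h$.

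(iii) A fraction $o_R(1)$ of the possible data exceeds $R$. By Hölder's inequality and the bounds on $\operatorname{avg}q^2$ and $\operatorname{avg}y^4$, the mean of $U$ on this event is $o_R(1)$. Part (i) then handles the new visits of this kind. The initial visits contribute at most
$$\|(1+|q|)_B\|\,\Big(\frac1N\sum_B(1+y_i)^2\theta_i^2\Big)^{1/2}=o_b(1),$$
by (8) and Chebyshev's inequality. Every remaining visit has $U_i\le(1+R)^3$. ∎

Call a visit *regular* for a subinterval $I$ if it is new, is contained in $I$, has data bounded by $R$, and obeys the conclusion of (ii). At most $6\beta N$ visits straddle an endpoint of $I$. Thus (iii) applies to the irregular visits that meet $I$.

**Proof of Proposition 2 —** Take $\tilde w=w$ and $\zeta=0$. Let $I=[\sigma_1,\sigma_2]$ be a subinterval on which $m\ge m_0/2$, and split the integral of $\dot m$ over the visits.

Since $|\dot m|=o_b(1)$, a regular visit contributes $(\psi_i+o_b(1))/N$. For any sample, $hv'\ge-\Lambda y$, and so $(mh-z)v'\ge-2\Lambda y$. An irregular visit therefore contributes at least $-2\Lambda U_i/N$.

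Apply Lemma 6(i) to $\psi$ restricted to data bounded by $R$. Restoring the terms $\mu\in B$ costs $o_b(1)$. Removing the restriction costs $o_R(1)$, because $|\psi|\le\Lambda\theta(y+|h|+\Lambda\theta)$. By (4),
$$m(\sigma_2)-m(\sigma_1)\ge c_0\int_I(1-m)\,d\sigma-o_R(1)-o_b(1).$$
Choose $R$ and then $b$ so that the error is less than $\min(m_0/2,\,c_0r^2/4)$. Until $\|u\|\le r$, the overlap then stays above $m_0/2$ and gains at least $c_0r^2/4$ per block. ∎

## Appendix C. Escape from a random start

At $m\approx N^{-1/2}$, uniform estimates cannot determine the sign of the drift. We show instead that two trajectories cannot both stay near the equator.

Fix a small absolute $\varepsilon$. We choose absolute constants $K$, $m_e\le\varepsilon$ and $\alpha_e$, in this order, and then $\tau$, $R$ and $b$. The constants in $O(\varepsilon)$ are absolute.

**The difference of two trajectories —** Let $w$ and $\tilde w$ be driven by the same batches. Put $\delta=\tilde w-w$, and let a bar denote the mean over the two trajectories. Let $D_\mu\in[0,\Lambda]$ be the secant slope of $v'$ between $h_\mu$ and $\tilde h_\mu$, with $D_\mu=0$ if they coincide. Assume that at the start of a block
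$$\tilde m-m\ge\tfrac12\|\delta\|>0.\tag{11}$$
Define
$$\zeta=e^{-\int\bar\nu\,dt}\,\frac{\delta}{\|\delta(0)\|},\qquad q=X\zeta,\qquad\ell=\langle w^*,\zeta\rangle,\qquad n=\|\zeta\|.$$
Subtracting the two copies of (10) gives
$$\dot\zeta=-X^\top(sDq)+\kappa\bar w,\qquad\kappa=\langle q,\bar f\rangle+\langle\bar h,sDq\rangle,$$
with coordinatewise products. Since $\langle\zeta,\bar w\rangle=0$,
$$\dot\ell=-\langle z,sDq\rangle+\kappa\bar m,\qquad\frac{d}{dt}n^2=-2\langle q,sDq\rangle.\tag{12}$$
In particular $n\le1$. We stop the block if $|m|$ or $|\tilde m|$ reaches $m_e$, or if $\ell$ falls to $1/4$. Until then, $\|\delta\|=(\tilde m-m)\,n/\ell\le8m_e$.

**The difference also decouples —** We first note that $|\bar h|D\le2\Lambda(1+y)$. If $|\tilde h-h|\le|\bar h|$, this follows from $|h|v''\le\Lambda(1+y)$. Otherwise it follows from $|v'|\le\Lambda$. Hence
$$|\kappa|\le3\Lambda Y,\qquad Y=\frac1N\sum_{\mu\in B}(1+y_\mu)|q_\mu|=o_b(1).$$
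On the batch, $\dot q_\mu=-D_\mu q_\mu+p_\mu$, where
$$p=-(X_BX_B^\top-I)(Dq)_B+\kappa\bar h_B.$$
Let $J=\int Y\,dt$ and $P=\int\|p\|^2dt$, over the block. By (12), $\int\|(Dq)_B\|^2dt\le\Lambda/2$. Thus $P\le o_b(1)(1+J)$.

Since $D\ge0$, during visit $i$ we have $|q_\mu|\le|q_i|+\int|p_\mu|\,dt$. By the Cauchy–Schwarz inequality, a set $\mathcal E$ of visits contributes to $J$ at most
$$\frac1N\sum_{\mathcal E}U_i+\Big(\frac1N\sum_i(1+y_i)^2\theta_i^3\Big)^{1/2}P^{1/2}.\tag{13}$$
Both normalized sums are bounded uniformly in $b$, by Lemma 6 and by Chebyshev's inequality for the initial visits. Taking all visits gives $J\le C+C\sqrt P$. Hence $J$ is bounded and $P=o_b(1)$.

It follows that all but $o_b(1)N$ visits have $\int p_\mu^2\,dt=o_b(1)$. We add this requirement to the definition of a regular visit. By (13) and Lemma 6(iii), irregular visits contribute $o_R(1)+o_b(1)$ to $J$, and hence to the change of $\ell$. Their contributions to $-dn^2/dt$ and to $\bar\nu$ are nonnegative.

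**The contribution of regular visits —** Let $z,h,\tilde h,q$ now be the values at entry, and let $q^+$ be the value at exit. Up to errors $o_b(1)$, a regular visit has $|q^+|\le|q|$ and makes the following contributions, each divided by $N$:

- $z(q^+-q)$ to $-\int\langle z,sDq\rangle\,dt$;
- $(q^+)^2-q^2$ to the change of $n^2$;
- $\frac12(h^2-(h^+)^2)$ to $\int\nu\,dt$, and likewise for $\tilde\nu$;
- at most $|q|(|h|+|\tilde h|)$ to $\int|\kappa|\,dt$.

The last bound does not involve the cost. The term $\kappa\bar m$ in (12) therefore contributes $O(\varepsilon)$ in total.

Let $\mathcal G$ be the set of entry values with
$$y,|h|,|\tilde h|,|q|\le K,\qquad y\ge\frac1K,\qquad\big||h|-y\big|\ge\frac1K,\qquad|\tilde h-h|\le\frac1{2K}.$$
Choose $\theta_0$ with $e^{-c_{K+1}\theta_0}\le\varepsilon$, and take $\tau\ge\theta_0/\varepsilon$, so that $\mathbb P(\theta<\theta_0)\le\varepsilon$. Consider a regular visit in $\mathcal G$ with $\theta\ge\theta_0$.

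- If $|h|<y$, both trajectories stay between the walls. Then $D=0$ and $q^+=q+o_b(1)$.
- If $|h|>y$, both one-sample flows stay at least $e^{-\Lambda\theta_0}/(2K)$ beyond the same wall until time $\theta_0$. During that time $D\ge c_{K+1}$. Hence $|q^+|\le\varepsilon|q|+o_b(1)$ and $|h^+|-y\le\varepsilon|h|$.

If $K$ is large, $m_e$ is small and $\alpha$ is large, Lemma 5 gives
$$\operatorname{avg}\,(1+z^2+h^2+\tilde h^2+q^2)\,\mathbf 1_{\mathcal G^c}\le\varepsilon.$$
By Lemma 6(i), we may thus replace the first three contributions, with a total error $O(\varepsilon)$, by the $\sigma$-integrals of the sample averages of
$$-zq\,\mathbf 1_{|h|>y},\qquad-q^2\,\mathbf 1_{|h|>y},\qquad\tfrac12(h^2-y^2)_+.$$

We have $|\langle w,w^*\rangle|\le m_e$ and $|\langle w,\zeta\rangle|=\frac12|\langle\delta,\zeta\rangle|\le4m_e$. By Lemma 5, up to $O(\varepsilon)$ we may evaluate these averages with
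$$q=\ell z+\sqrt{n^2-\ell^2}\,g,$$
where $h,z,g$ are independent standard Gaussians. Using (7) and (9), we obtain the following increments over every subinterval $I$ before the stopping time:
$$\Delta\ell=-\Big(\frac12-\frac1\pi\Big)\int_I\ell\,d\sigma+O(\varepsilon),$$
$$\Delta n^2\le\int_I\Big(\frac{\ell^2}\pi-\frac{n^2}2\Big)d\sigma+O(\varepsilon),$$
$$\int_I\bar\nu\,dt\ge\frac{|I|}\pi-O(\varepsilon).$$
No function to which Lemma 5 was applied depends on $v$.

**An invariant cone —** Put $\lambda=2/\pi-1/2>0.13$. We integrate these linear relations, which hold on every subinterval. Since $\ell(0)\ge1/2$, the first one shows that $\ell$ never falls to $1/4$.

Without the error terms, the ratio $x=n^2/\ell^2$ would satisfy $dx/d\sigma\le-\lambda x+1/\pi$. Since $x(0)\le4$ and $1/(\pi\lambda)=2/(4-\pi)<2.4$, at the end of the block
$$x\le\frac1{\pi\lambda}+\Big(4-\frac1{\pi\lambda}\Big)e^{-\lambda}+O(\varepsilon)<4.$$
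Thus (11) holds again. Moreover, $\tilde m-m$ is proportional to $\ell\,e^{\int\bar\nu\,dt}$, so it has been multiplied by at least $e^{\lambda-O(\varepsilon)}\ge e^{0.1}$.

**Proof of Proposition 4 —** Draw a unit vector $e$ uniformly in the orthogonal complement of $w^*$. Draw $m$ and $\tilde m$ independently, each with the law of the overlap of a uniform point. Then
$$w=mw^*+\sqrt{1-m^2}\,e,\qquad\tilde w=\tilde mw^*+\sqrt{1-\tilde m^2}\,e$$
are both uniform. With probability $1-o(1)$, after exchanging them if necessary, they satisfy (11) and $\tilde m-m\ge1/N$.

By a union bound, the estimates above hold for $11\log N$ blocks with probability $1-o(1)$. If both trajectories stayed in $|m|<m_e$ for that long, $\tilde m-m$ would exceed $2$, which is impossible.

Given $X$, $e$ and the batches, the two trajectories are independent and identically distributed. By Jensen's inequality,
$$\mathbb P(w\text{ stays})^2\le\mathbb P(\text{both stay})=o(1).\qquad∎$$

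## Appendix D. Convergence near the signal

We prove Proposition 3. Near $w^*$ the errors must be proportional to the distance, so we work on a window of fixed length $\Theta$. We choose $\Theta\gg\tau$, then $r_1\le r_0$, then $b$. Put $\gamma=\beta\Theta/\tau$. For a set $S$ of samples, define
$$E(S)=\|d_S\|^2+\|u\|^2\|z_S\|^2,\qquad V=\|u\|^2+10E(B)+\|u\|^2e^{|B|-2\beta N}.$$
The full set of samples has $E\le8\alpha\|u\|^2$, which gives the stated bound on $V$. Quantities without a time argument refer to the start of the window.

Throughout the window $\|u(t)\|\le C_1\|u\|$, where $C_1$ depends only on $\alpha,\Lambda,\Theta$. We take $r_1$ so small that $\|u(t)\|\le C_1r_1$ implies $m(t)\ge m_0$.

**Large batches —** Sample $\mu$ is in $B(\Theta)$ with probability at most $b+s_\mu e^{-\Theta/\tau}$, independently of the others. For large $\Theta$, this gives
$$\mathbb E\,e^{|B(\Theta)|-2\beta N}\le e^{-\beta N/5}\big(1+e^{|B|-2\beta N}\big).$$
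The last term of $V(\Theta)$ thus has mean $o(1)V$. If $|B|>3\beta N$, then $V\ge e^{\beta N}\|u\|^2$, and the other terms are also $o(1)V$.

We may therefore assume $|B|\le3\beta N$. Let $S$ be the set of samples that are in the batch at some time in the window. Then $|S|\le5\gamma N$, outside an exponentially unlikely event whose contribution is $o(1)V$.

**Comparison with the one-sample flows —** By (8) and (10),
$$\|\dot h_S(t)+f_S(t)\|\le\big(o_b(1)+\|h_S(t)\|^2\big)\|f(t)\|.$$
Moreover, $\|f(t)\|\le\Lambda\|d_S(t)\|$ and $\|h_S(t)\|\le o_b(1)+2C_1r_1$. Let $\omega$ denote quantities of size $o_b(1)+O(r_1)$ at fixed $\Theta$.

By Gronwall's inequality, $h_S(t)$ stays within $\omega\|d_S\|$ of the solution of the decoupled equations $\dot h_\mu=-s_\mu v'(h_\mu;y_\mu)$. This solution ends at $z_\mu+d_\mu^+$, where $\theta_\mu$ is now the total time that $\mu$ spends in the batch. Next,
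$$\frac d{dt}\|u(t)\|^2=-2\langle d(t),f(t)\rangle+\|u(t)\|^2\langle h(t),f(t)\rangle.$$
The last term is at most $C\|u\|^2(\|z_S\|+\|d_S\|)\|d_S\|\le\omega E(S)$. Integrating gives
$$\|u(\Theta)\|^2\le\|u\|^2-\|d_S\|^2+\|d_S^+\|^2+\omega E(S).\tag{14}$$

**Averaging —** A sample outside $B$ enters with probability $(1+o_b(1))\,b\Theta/\tau$. Given that it enters, the law of $\theta_\mu$ is within $O(\tau/\Theta)+o_b(1)$ of that of $\theta$ in total variation. Also,
$$|d^2-(d^+)^2|\le3d^2,\qquad\mathbb E\,E(S)\le E(B)+8\gamma\|u\|^2.$$
Thus (5) and (14) yield
$$\mathbb E\|u(\Theta)\|^2\le(1-0.3\gamma)\|u\|^2+5E(B).\tag{15}$$

By (8) and (14), $\|u(\Theta)\|^2\le10\|u\|^2$. Let $E^+$ denote $E(B(\Theta))$ evaluated with the weights at time $\Theta$. Since $|d^+|\le2|d|$,
$$E^+\le10E(B(\Theta))+\omega E(S).$$
Furthermore,
$$\mathbb E\,E(B(\Theta))\le e^{-\Theta/\tau}E(B)+8\beta\|u\|^2.$$
As $\beta=\gamma\tau/\Theta$, our order of choices gives
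$$10\,\mathbb E\,E^+\le E(B)+0.05\gamma\|u\|^2.$$
Adding this to (15) shows that $\mathbb E\,V(\Theta)\le(1-\gamma/5)V$ for large $N$. ∎

## Appendix E. Proof of Theorem 2

For standard Gaussians $(h,z)$ with correlation $m$, let
$$A(m)=\mathbb E\big[(mh-z)\,v'(h;|z|)\big].$$
This equals $-(1-m^2)$ times the derivative of the population loss. It is odd and smooth on $(-1,1)$. Gaussian integration by parts and (6) give $A'(0)=\mathbb E[(1-z^2)v'']<0$. Hence $A<0$ on some interval $(0,m_*)$.

By Lemma 5, there is $\alpha_1$ such that any fixed set $S$ of at least $\alpha_1N$ samples satisfies, with probability at least $1-2e^{-N}$,
$$m\sum_{\mu\in S}(mh_\mu-z_\mu)\,v'(h_\mu;y_\mu)<0\qquad\text{whenever }m_0\le|m|\le m_1.\tag{16}$$

**Part (a) —** Equation (2) gives
$$dm=\langle mh-z,v'\rangle\,dt-\tfrac12m\,dQ+d\langle w^*,Z\rangle.$$
Let $\chi(m)=a(|m|-m_0)_+^3$, with $a>0$ so small that $\Gamma|\chi'|\le m_0/2$ on $[-1,1]$. Put $\Phi=e^{N\chi(m)}$. By Itô's formula and (16) for the full sample, while $|m|\le m_1$ the finite-variation part of $d\Phi$ is at most
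$$\frac\Phi2\Big(\Gamma\chi''-\frac{Nm_0}2|\chi'|\Big)dQ.$$
The bracket is positive only when $0<|m|-m_0<4\Gamma/(Nm_0)$. There, for large $N$, it is at most $1$ and $\Phi\le2$.

So $\Phi-Q$ is a local supermartingale started at $1$. Stop it when $|m|=m_1$ or $Q=e^{cN}$. The probability that $|m|=m_1$ at this time is at most
$$(1+e^{cN})\,e^{-N\chi(m_1)}.$$
Taking $c=\chi(m_1)/2$ proves the claim.

It remains to check that the diffusion approximation of SGD is diffuse. The quadratic variation of $\langle w^*,Z\rangle$ grows at rate
$$\frac T{N^2}\sum_\mu(v'_\mu)^2(z_\mu-mh_\mu)^2\le\frac{4\Lambda^2\alpha T}N.$$
On the other hand,
$$\frac{dQ}{dt}=\frac TN\sum_\mu(v'_\mu)^2\Big(|X_\mu|^2-\frac{h_\mu^2}N\Big)=\alpha T\big(\operatorname{avg}(v')^2+o(1)\big).$$
After increasing $\alpha_1$, Lemma 5 bounds $\operatorname{avg}(v')^2$ below by a positive constant on $|m|\le m_1$. This gives a fixed $\Gamma$. The same formula shows that $Q\le C\int T\,dt$.

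**Part (b) —** Take $c$ small. With probability $1-o(1)$, at most $e^{2cN}$ batches occur before time $e^{cN}$. By stationarity and the Chernoff bound, all of them contain at least $bM/2\ge\alpha_1N$ samples.

The batches are independent of $X$, so a union bound gives (16) for all of them. Therefore $|m|$ decreases whenever it lies in $[m_0,m_1]$, and it cannot reach $m_1$. ∎
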